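\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\IV}{\mathit{IV}}
\newcommand{\IQ}{\mathit{IQ}}
\newcommand{\hIV}{\widehat{\mathit{IV}}}
\newcommand{\tIV}{\widetilde{\mathit{IV}}}
\newcommand{\hIQ}{\widehat{\mathit{IQ}}}
\newcommand{\cI}{\mathcal I}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{The optimal almost sure rate for estimating integrated variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One path of a Brownian semimartingale with L\'evy jumps is sampled on the grid $\{i/n\}$, for each $n$ in turn. We ask how accurately its integrated variance can be estimated for all large $n$ simultaneously. For jumps of activity index below one, the error of the threshold estimator, divided by $\sqrt{\log n/n}$, has as limit points exactly the interval $[-\sqrt{4\IQ/3},\sqrt{4\IQ/3}]$, where $\IQ$ is the integrated quarticity. This estimator is efficient in law, but its almost sure rate is not optimal. The optimal rate is $n^{-1/2}(\log n\,\log\log n)^{1/4}$ and the optimal constant is $4\cdot 6^{-1/4}\sqrt{\IQ}$. A modified threshold estimator achieves this bound for every adapted c\`adl\`ag volatility and keeps the same central limit theorem. No estimator improves on it, even for constant volatility and no jumps, outside a null set of volatility levels.
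\end{abstract}

\section{Introduction}

Tests for the fine structure of a discretely observed semimartingale are often built on the threshold estimator of integrated variance \cite{Man09}. Cont and Mancini \cite{CM} studied this estimator when the jumps form a L\'evy process and the volatility is only adapted and c\`adl\`ag. Their Theorem 3.5 is a dichotomy: the studentized error is asymptotically normal if the jump activity index $\alpha$ is below one, and it diverges otherwise. The first half is a statement in law, while the second is stated almost surely. Their pathwise description of the retained increments (Lemma 3.1 there) holds along a subsequence of grids. This suggests two questions. What does the error do on a single path, as the sample size $n$ runs through all the integers? Can another estimator do better?

Later work has dealt with optimality in law or in probability. It includes efficiency bounds \cite{CDG}, minimax rates under jumps \cite{JR,Liu} and efficient estimators for stable-like jumps of infinite variation \cite{JT,BFH}. Such results concern one grid at a time. Almost sure convergence of Brownian quadratic variation goes back to L\'evy \cite{Levy} and Dudley \cite{Dud}; see \cite{HS} for a quantitative version. On the grids $\{i/n\}$, exponential tail bounds give an almost sure error $O(\sqrt{\log n/n})$. This would be the true order for independent samples \cite{HW}, whereas a single growing sample would give $\sqrt{\log\log n/n}$. The samples on different grids are neither independent nor nested. We know of no earlier exact law for them, and of no almost sure lower bound valid for all estimators.

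We answer both questions (Section \ref{sec:main}). The threshold estimator obeys a law of the single logarithm, in which only one third of its asymptotic variance appears. It is beaten in rate by an estimator whose variance is of larger order. The best possible almost sure error is
\[
\frac{4}{6^{1/4}}\,\sqrt{\frac{\IQ}{n}}\,(\log n\,\log\log n)^{1/4},
\]
and it can be reached with no loss of efficiency in law. In particular, the maximum likelihood estimator in the model $X=\sigma W$ does not have the optimal almost sure rate. We then find the critical values for which the Cont--Mancini test for a Brownian component errs only finitely often. We also show that, for $\alpha=1$ and logarithmic thresholds, divergence in probability need not be almost sure (Section \ref{sec:tests}). The proofs are in the Appendix.

\section{Definitions and notation}

We use the model of \cite{CM}, with the horizon normalized to one:
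\begin{equation}\label{model}
X_t=x_0+\int_0^t a_s\dd s+\int_0^t\sigma_s\dd W_s+L_t,\qquad t\in[0,1].
\end{equation}
Here $W$ is a Brownian motion and $L$ is a L\'evy process without Gaussian part, both relative to a filtration $(\mathcal F_t)$. The processes $a$ and $\sigma$ are adapted and c\`adl\`ag. We write $\nu$ for the L\'evy measure, $\alpha$ for its Blumenthal--Getoor index, and
\[
\IV=\int_0^1\sigma_t^2\dd t,\qquad \IQ=\int_0^1\sigma_t^4\dd t,\qquad
\eta^2(\eps)=\int_{|x|\le\eps}x^2\,\nu(\mathrm dx).
\]
For $n\ge16$, let $h=1/n$, $t_i=ih$ and $\Delta_iX=X_{t_i}-X_{t_{i-1}}$. Given a threshold $r_h$, put
\[
Y_i=\Delta_iX\,\one_{\{(\Delta_iX)^2\le r_h\}},\qquad
\hIV_n=\sum_{i=1}^nY_i^2,\qquad \hIQ_n=\frac1{3h}\sum_{i=1}^nY_i^4 .
\]
We work under one of two assumptions.

\begin{assumption}\label{asA}
$\alpha<1$, and $r_h=h^\beta$ with $1/(2-\alpha)<\beta<1$.
\end{assumption}

\begin{assumption}\label{asB}
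$\eta^2(\eps)/\eps\to K\in[0,\infty)$ as $\eps\to0$, and $r_h=\kappa^2h\log n$ for a constant $\kappa>0$ such that $2\sup_t\sigma_t^2<\kappa^2$ a.s.
\end{assumption}

Assumption \ref{asA} describes the thresholds used for the tests in \cite[Section 4]{CM}. Thresholds of the order in Assumption \ref{asB} arise when the mean square error is minimized \cite{FM}. The condition on $\nu$ in \ref{asB} holds with $K=0$ whenever the jumps have finite variation, because $\eta^2(\eps)\le\eps\int_{|x|\le\eps}|x|\,\nu(\mathrm dx)$. It holds with $K>0$ for the Cauchy and normal inverse Gaussian processes. We set $\mu=0$ under \ref{asA} and $\mu=K\kappa$ under \ref{asB}. Finally, let
\[
\rho_n=\frac{(\log n\,\log\log n)^{1/4}}{\sqrt n},\qquad
H_n=\sqrt{\frac{\log n}{6\log\log n}},\qquad c_*=\frac4{6^{1/4}} .
\]
Throughout, the estimator at stage $n$ sees only the $n$th grid, and all grids sample the same path.

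\section{Almost sure limit theorems for estimators of integrated variance}\label{sec:main}

We begin with the pathwise counterpart of the central limit theorem in \cite{CM}.

\begin{Theorem}\label{th1}
Under Assumption \ref{asA} or \ref{asB}, almost surely, $\hIQ_n\to\IQ$, the sequence
\[
\frac{\hIV_n-\IV}{\sqrt{h\log n}}
\]
is bounded, and its set of limit points is $\bigl[\mu-\sqrt{4\IQ/3},\ \mu+\sqrt{4\IQ/3}\,\bigr]$.
\end{Theorem}

The constant has the following meaning. Averaging realized variance over all shifts of the grid lowers its asymptotic variance from $2h\IQ$ to $\frac43h\IQ$, as is known from subsampling \cite{ZMA}. The averaged error changes slowly with $n$, so its extremes involve only $\log\log n$. The remainder, of variance $\frac23h\IQ$, depends on where the grid points fall. It decorrelates quickly in $n$, and its extremes have size $(2\log n\cdot\frac23h\IQ)^{1/2}$.

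It therefore pays to shrink the second component at the expense of the first. We do this with a realized kernel, a device developed for noisy observations \cite{BHLS}:
\[
\tIV_n=\sum_{i,j=1}^n e^{-|i-j|/H_n}\,Y_iY_j .
\]
Its asymptotic variance exceeds that of $\hIV_n$ by the diverging factor $H_n$. To remove this loss, let $\IV_n^*$ be the point closest to $\hIV_n$ in the interval
\[
\bigl[\tIV_n-\sqrt h\,(\log n)^{1/4},\ \tIV_n+\sqrt h\,(\log n)^{1/4}\bigr].
\]

\begin{Theorem}\label{th2}
Under Assumption \ref{asA}:
\begin{itemize}
\item[(a)] for $T_n=\tIV_n$ and for $T_n=\IV_n^*$,
\[
\limsup_{n\to\infty}\frac{|T_n-\IV|}{\rho_n}\le c_*\sqrt{\IQ}\qquad\text{a.s.};
\]
\item[(b)] $P(\IV_n^*=\hIV_n)\to1$. Hence $\IV_n^*$ satisfies the same stable central limit theorem as $\hIV_n$.
\end{itemize}
\end{Theorem}

Our main result is that neither the rate nor the constant can be improved. This is already so in parametric submodels of \eqref{model}.

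\begin{Theorem}\label{th3}
Fix $p\ge1$. For $s\in(0,\infty)^p$, consider \eqref{model} with $a=0$, with $\sigma_t^2=s_j$ on $[(j-1)/p,j/p)$, and with any L\'evy process $L$, possibly zero. Let
\[
T_n=T_n(\Delta_1X,\dots,\Delta_nX,\xi)
\]
be any measurable estimators, where $\xi$ is an auxiliary random element independent of $(W,L)$. Then, for Lebesgue-almost every $s$,
\[
\limsup_{n\to\infty}\frac{|T_n-\IV|}{\rho_n}\ge c_*\sqrt{\IQ}\qquad\text{a.s.}
\]
\end{Theorem}

As in Le Cam's theorem on superefficiency \cite{LC}, a null set must be excluded, since $T_n$ could be constant. The element $\xi$ may be shared by all $n$, so the theorem covers procedures that add simulated noise to the data.

For the proof, we tilt Wiener measure so that the increments on one chosen grid look like a sample with a different volatility. Each tilt has two parts. The first is common to a block of neighbouring sample sizes and has relative entropy just below $\log\log n$. The second couples the Fourier modes that the chosen grid confuses with each other, and has relative entropy just below $\log n$. When the block and the grid are drawn at random, the tilt becomes undetectable, even from the whole path. For this last step we use the truncated second moment method from detection theory \cite{IS}.

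\begin{Remark}
The gain in Theorem \ref{th2} is asymptotic. Since $H_n<1$ up to about $n=2\times10^7$, we do not propose $\IV^*_n$ as an improvement at usual sample sizes.
\end{Remark}

\section{Statistical tests}\label{sec:tests}

\subsection{The studentized error and the boundary case $\alpha=1$}

The statistic of \cite[Theorem 3.5]{CM} is $S_n=(\hIV_n-\IV)/(2h\hIQ_n)^{1/2}$.

\begin{Corollary}\label{cor1}
Assume \ref{asA} or \ref{asB}, and $\IQ>0$ a.s. Almost surely, the limit points of $S_n/\sqrt{\log n}$ form the interval with centre $\mu/\sqrt{2\IQ}$ and radius $\sqrt{2/3}$. Under \ref{asB} with $K>0$, we have $S_n\to+\infty$ in probability, and almost surely
\[
S_n\to+\infty\ \text{ on }\{4\IQ<3K^2\kappa^2\},\qquad
\liminf_nS_n=-\infty\ \text{ on }\{4\IQ>3K^2\kappa^2\}.
\]
\end{Corollary}

The almost sure statements follow from Theorem \ref{th1}. Divergence in probability follows from Lemmas \ref{lemC} and \ref{lemJ}, which give $\hIV_n-\IV=(\mu+o_P(1))\sqrt{h\log n}$. Both regimes occur: for constant $\sigma>0$ and $\kappa^2=3\sigma^2$, the transition is at $\sigma=3K/2$. There is no conflict with \cite[Theorem 3.5(b)]{CM}, which concerns the larger thresholds $h^\beta$.

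\subsection{Test for a Brownian component}

Following \cite{CM}, add noise to the data. We use one independent Brownian motion $W'$ for all $n$, fix $v>0$ and put $X^v=X+vW'$. The test statistic is
\[
U_n=\frac{\hIV{}^{v}_n-v^2}{(2h\,\hIQ{}^{v}_n)^{1/2}},
\]
where the estimators are computed from $X^v$.

\begin{Corollary}
Assume \ref{asA}, and declare a Brownian component present when $U_n>c\sqrt{\log n}$. If $c>\sqrt{2/3}$, then a.s.\ the decision equals $\one_{\{\IV>0\}}$ for all large $n$. If $c<\sqrt{2/3}$, then a.s.\ on $\{\IV=0\}$ it is wrong infinitely often.
\end{Corollary}

Indeed, by L\'evy's characterization, $X^v$ has the form \eqref{model} with volatility $(\sigma^2+v^2)^{1/2}$. On $\{\IV=0\}$, $U_n$ is its studentized error and Corollary \ref{cor1} applies. On $\{\IV>0\}$, $U_n/\sqrt n$ has a positive limit by Theorem \ref{th1}.

\appendix
\section*{Appendix: Technical results and proofs}
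\setcounter{section}{1}\setcounter{Theorem}{0}

Truncating $a$ and $\sigma$ at fixed levels leaves $X$ unchanged, a.s., on the event where these levels are not exceeded. We may thus assume that $a$ is bounded and that $|\sigma|\le\bar\sigma$ for a constant $\bar\sigma$, with $2\bar\sigma^2<\kappa^2$ under \ref{asB}. The letter $C$ denotes constants that may change from line to line.

For a bounded Borel kernel $g$ and bounded adapted c\`adl\`ag processes $\phi,\psi$, put
\[
\cI(g;\phi,\psi)=2\int_0^1\Bigl(\int_0^tg(s,t)\phi_s\dd W_s\Bigr)\psi_t\dd W_t,\qquad \cI(g)=\cI(g;\sigma,\sigma).
\]
Two applications of the Burkholder and Minkowski inequalities show that, for $r\ge2$,
\begin{equation}\label{mom}
|g(s,t)|\le\gamma e^{-(t-s)/b}\quad\Longrightarrow\quad\|\cI(g;\phi,\psi)\|_{L^r}\le C_r\gamma\sqrt b .
\end{equation}
We say that kernels $g_m$ have \emph{scale} $b_m$ and \emph{energy} $\mathcal E$ if $|g_m(s,t)|\le Ce^{-(t-s)/b_m}$ and
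\[
\frac1{b_m}\int_0^u\!\!\int_0^tg_m(s,t)^2\dd s\dd t\to\mathcal Eu\qquad\text{for all }u\in[0,1].
\]

\begin{Lemma}\label{lemA}
Let $g_m$ have scale $b_m$ and energy $\mathcal E$, with $\sum_mb_m^2<\infty$. Then
\[
\limsup_m\frac{|\cI(g_m;\phi,\psi)|}{\sqrt{b_m\log m}}\le\Bigl(8\mathcal E\int_0^1\phi_t^2\psi_t^2\dd t\Bigr)^{1/2}\qquad\text{a.s.}
\]
\end{Lemma}

\begin{proof}
For $s\le t$, let $V_{s,t}=\int_0^sg_m(r,t)\phi_r\dd W_r$, so that $\|V_{s,t}\|_{L^4}\le C\sqrt{b_m}$. By It\^o's formula and the stochastic Fubini theorem,
\[
\int_0^u\Bigl(V_{t,t}^2-\int_0^tg_m(s,t)^2\phi_s^2\dd s\Bigr)\dd t
=2\int_0^u\Bigl(\int_s^uV_{s,t}\,g_m(s,t)\dd t\Bigr)\phi_s\dd W_s .
\]
The right side has $L^4$ norm $O(b_m^{3/2})$, so it is a.s.\ $o(b_m)$ by the Borel--Cantelli lemma. Also, $b_m^{-1}\int_0^tg_m(s,t)^2(\phi_s^2-\phi_t^2)\dd s$ is bounded and tends to zero at each continuity point of $\phi$. The bounded functions $b_m^{-1}\int_0^tg_m(s,t)^2\dd s$ converge weakly to $\mathcal E$. Taking $u$ rational, we find that the measures $b_m^{-1}V_{t,t}^2\dd t$ converge weakly to $\mathcal E\phi_t^2\dd t$, a.s.

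Since $\psi$ is bounded and continuous almost everywhere, the bracket $\Theta_m=4\int_0^1V_{t,t}^2\psi_t^2\dd t$ of $\cI(g_m;\phi,\psi)$ satisfies $\Theta_m/b_m\to4\mathcal E\int\phi^2\psi^2$ a.s. The exponential inequality for continuous martingales gives
\[
P\bigl(\cI(g_m;\phi,\psi)^2>2(1+\delta)yb_m\log m,\ \Theta_m\le yb_m\bigr)\le2m^{-1-\delta}.
\]
Apply the Borel--Cantelli lemma for all rational $y,\delta>0$.
\end{proof}

\begin{Lemma}\label{lemB}
Let $k(x)=e^{-x}$ or $k(x)=(1-x)^+$, and let $\Gamma(b)=\cI(g)$ for $g(s,t)=k((t-s)/b)$. Then $\Gamma$ has a continuous version on $(0,1]$, and
\[
\limsup_{b\to0}\frac{|\Gamma(b)|}{\sqrt{b\log\log(1/b)}}\le\Bigl(8\,\IQ\int_0^\infty k^2\Bigr)^{1/2}\qquad\text{a.s.}
\]
\end{Lemma}

\begin{proof}
For $b/2\le b'\le b$ we have $|k(u/b)-k(u/b')|\le C\frac{b-b'}be^{-u/(2b)}$. By \eqref{mom},
$\|\Gamma(b)-\Gamma(b')\|_{L^r}\le C_r(b-b')/\sqrt b$.
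Fix $\delta\in(0,1)$ and let $b_m=\exp(-m^{1-\delta})$, so that $1-b_{m+1}/b_m\le m^{-\delta}$. Kolmogorov's criterion gives a continuous version with
\[
\Bigl\|\sup_{b_{m+1}\le b\le b_m}|\Gamma(b)-\Gamma(b_m)|\Bigr\|_{L^r}\le C_rm^{-\delta}\sqrt{b_m}.
\]
Taking $r>1/\delta$ shows that this supremum is a.s.\ $o(\sqrt{b_m})$. Lemma \ref{lemA} applies to $\Gamma(b_m)$ with $\mathcal E=\int_0^\infty k^2$. Since $\log\log(1/b_m)=(1-\delta)\log m$, the result follows as $\delta\to0$.
\end{proof}

Let $z_i=\int_{t_{i-1}}^{t_i}\sigma\dd W$, and let $Q$ be the matrix $(e^{-|i-j|/H_n})_{i,j\le n}$. Define
\[
G_n(s,t)=\one_{\{\lfloor ns\rfloor=\lfloor nt\rfloor\}},\qquad R_n(s,t)=G_n(s,t)-(1-n|t-s|)^+ .
\]
With $\{\cdot\}$ denoting the fractional part, we have
\begin{equation}\label{chi}
R_n(t-u,t)=\chi_{n,u}(t):=\one_{\{\{nt\}\ge nu\}}-(1-nu)^+,\qquad 0<u\le t.
\end{equation}
The function $\chi_{n,u}$ has period $h$ and mean zero. It vanishes for $u\ge h$ and has mean square $nu(1-nu)$ for $u<h$. Thus, at scale $h$, the kernels $R_n$ have energy $1/6$. The kernels $G_n$ have energy $1/2$.

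\begin{Lemma}\label{lemC}
Almost surely:
\begin{itemize}
\item[(i)] $\sum_iz_i^2-\IV=\cI(R_n)+O(\sqrt{h\log\log n})$, and $\limsup_n|\cI(R_n)|/\sqrt{h\log n}\le\sqrt{4\IQ/3}$;
\item[(ii)] $\limsup_n|z^\top Qz-\IV|/\rho_n\le c_*\sqrt{\IQ}$.
\end{itemize}
Moreover, $\sum_iz_i^2-\IV=O_P(\sqrt h)$ and $z^\top Qz-\IV=O_P(\sqrt{H_nh})$.
\end{Lemma}

\begin{proof}
By It\^o's formula, $\sum z_i^2-\IV=\cI(G_n)$ and $z^\top Qz-\IV=\cI(\tilde G_n)$, where $\tilde G_n(s,t)=e^{-(\lfloor nt\rfloor-\lfloor ns\rfloor)/H_n}$. The last assertion follows from \eqref{mom}, and (i) follows from Lemmas \ref{lemA} and \ref{lemB}.

For (ii), put $b_n=H_nh$ and write $\tilde G_n(s,t)=e^{-(t-s)/b_n}+\tilde R_n(s,t)/H_n$. Then
\[
\tilde R_n(s,t)=e^{-(t-s)/b_n}\bigl(\{nt\}-\{ns\}+O(1/H_n)\bigr).
\]
As $H_n\to\infty$, for each $t>0$,
\[
\frac1{b_n}\int_0^t\tilde R_n(s,t)^2\dd s=\frac12\int_0^1(\{nt\}-y)^2\dd y+o(1).
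\]
So $\tilde R_n$ has scale $b_n$ and energy $1/12$. Lemmas \ref{lemB} and \ref{lemA} yield, a.s.,
\[
|z^\top Qz-\IV|\le\bigl(2\sqrt{\IQ}+o(1)\bigr)\sqrt h\,\Bigl(\sqrt{H_n\log\log n}+\sqrt{\frac{\log n}{6H_n}}\Bigr).
\]
Each of the last two square roots equals $(\log n\,\log\log n/6)^{1/4}$.
\end{proof}

\begin{Lemma}\label{lemJ}
Almost surely:
\begin{itemize}
\item[(i)] under \ref{asA}, $\hIV_n-\sum_iz_i^2=O(\sqrt h)$ and $\tIV_n-z^\top Qz=O(\sqrt{H_nh})$;
\item[(ii)] under \ref{asB}, $\hIV_n-\sum_iz_i^2=(K\kappa+o(1))\sqrt{h\log n}$;
\item[(iii)] under either assumption, $\hIQ_n\to\IQ$.
\end{itemize}
\end{Lemma}

\begin{proof}
Under \ref{asA}, we move the linear part of $L$ into $a$, so that $L$ is the sum of its jumps. Put $\eps=\sqrt{r_h}$, $y_i=\Delta_iL$ and $x_i=\Delta_iX-y_i=z_i+O(h)$.

The matrix $Q$ is positive definite, with row sums at most $CH_n$. Hence the square roots of $x^\top Qx$ and $z^\top Qz$ differ by at most $C\sqrt{H_nh}$. The same argument applies to the identity matrix. By Lemma \ref{lemC}, a.s.,
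\begin{equation}\label{drift}
x^\top Qx-z^\top Qz=O(\sqrt{H_nh}),\qquad\sum_ix_i^2-\sum_iz_i^2=O(\sqrt h).
\end{equation}
A time change and L\'evy's modulus of continuity give $\limsup_n\max_i|x_i|/\sqrt{2h\log n}\le\bar\sigma$. So there is a constant $\delta\in(0,1)$ such that, a.s.\ for large $n$, $\max_i|x_i|\le(1-\delta)\eps$. If the $i$th increment is retained, then $Y_i-x_i=y_i$ and $|y_i|\le2\eps$. Otherwise $Y_i-x_i=-x_i$ and $|y_i|>\delta\eps$. In both cases,
\begin{equation}\label{Yx}
|Y_i-x_i|\le C(|y_i|\wedge\eps).
\end{equation}

(i) Choose $\gamma\in(\alpha,1)$ with $\beta(2-\gamma)>1$. By subadditivity,
\begin{equation}\label{gam}
\sum_i|y_i|\wedge\eps\le\eps^{1-\gamma}\sum_{t\le1}|\Delta L_t|^\gamma=O(\eps^{1-\gamma})\qquad\text{a.s.}
\end{equation}
Therefore $Y^\top QY-x^\top Qx=(Y-x)^\top Q(Y+x)=O(H_n\eps^{2-\gamma})=o(\sqrt h)$, and likewise with the identity in place of $Q$. Now use \eqref{drift}.

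(ii) We first show that, for a constant $C$ and each $u>0$, a.s.,
\begin{equation}\label{lev}
\frac1\eps\sum_iy_i^2\one_{\{|y_i|\le u\eps\}}\to Ku,\qquad\sum_iy_i^2\wedge\eps^2\le C\eps\quad\text{for large }n.
\end{equation}
A dyadic decomposition gives $\nu(|x|>\eps)\le C/\eps$ and $\int_{\eps<|x|\le1}|x|\,\nu(\mathrm dx)\le C\log(1/\eps)$. Splitting the jumps at $\eps$, we get $E[|L_t/\eps|\wedge1]\le C\sqrt{h/\eps}$ for $t\le h$. Let $f\ge0$ be smooth and equal to $x^2$ near zero, with $f'$ compactly supported. The generator of $L/\eps$ maps $f$ to a function whose supremum and Lipschitz constant are $O(\eps^{-1}\log(1/\eps))$. Dynkin's formula thus gives
\[
Ef(y_1/\eps)=h\int f(x/\eps)\,\nu(\mathrm dx)+o(h/\eps).
\]
The variables $f(y_i/\eps)$ are i.i.d.\ and bounded, and their sum has variance $O(1/\eps)$. By Bernstein's inequality and the Borel--Cantelli lemma,
\[
\eps\sum_if(y_i/\eps)-\eps\int f(x/\eps)\,\nu(\mathrm dx)\to0\qquad\text{a.s.}
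\]
For the first claim in \eqref{lev}, take $f$ between $x^2\one_{\{|x|\le u\}}$ and $x^2\one_{\{|x|\le u'\}}$, and let $u'\to u$ from either side. For the second, take $f\ge x^2\wedge1$.

Let $\mathcal S=\{i:|y_i|>\delta\eps\}$. By \eqref{lev}, $|\mathcal S|\le C/\eps$ eventually. The pair $(W,L)$ is an $(\mathcal F_t)$-L\'evy process with independent components \cite[Theorem II.6.3]{IW}. So $W$ remains a Brownian motion when the whole path of $L$ is added to $\mathcal F_0$, and we work in this larger filtration.

For large $n$ and $i\notin\mathcal S$, we have $Y_i^2-x_i^2=y_i^2+2x_iy_i$. The martingale sum $\sum_{i\notin\mathcal S}z_iy_i$ eventually has bracket at most $Ch\eps$. By the exponential inequality it is a.s.\ $O(\sqrt{h\eps\log n})=o(\eps)$. By the Cauchy--Schwarz inequality, $\sum_{i\notin\mathcal S}(x_i-z_i)y_i=O(\sqrt{h\eps})=o(\eps)$.

Now fix $\tau\in(0,1-\delta)$ and let $\mathcal S'=\{i\in\mathcal S:|x_i|>\tau\eps\}$. Given the past, the event $|x_i|>\tau\eps$ has probability at most $\pi_n=Ch/(\tau\eps)^2\to0$. Hence $E[e^{|\mathcal S'|}\mid L]\le e^{2\pi_n|\mathcal S|}$, and $|\mathcal S'|=o(1/\eps)$ a.s.\ by Markov's inequality and the Borel--Cantelli lemma. Each index of $\mathcal S'$ contributes $O(\eps^2)$. For $i\in\mathcal S\setminus\mathcal S'$,
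\[
y_i^2\one_{\{|y_i|\le(1-\tau)\eps\}}-4\tau\eps^2\le Y_i^2-x_i^2\le y_i^2\one_{\{|y_i|\le(1+\tau)\eps\}}+4\tau\eps^2 .
\]
Summing and using \eqref{lev}, we obtain $\limsup_n|\eps^{-1}\sum_i(Y_i^2-x_i^2)-K|\le C\tau$. Let $\tau\to0$ and use \eqref{drift}.

(iii) By \eqref{Yx}, \eqref{gam} and \eqref{lev}, $\sum_i(Y_i-z_i)^4=o(h)$ a.s. Write $z_i=\sigma_{t_{i-1}}\Delta_iW+e_i$. If $\zeta_i$ are martingale differences bounded in $L^4$, then $h\sum_i\zeta_i$ has fourth moment $O(h^2)$ and so tends to zero a.s. Apply this with $\zeta_i$ equal to each of
\[
\sigma_{t_{i-1}}^4\Bigl(\frac{(\Delta_iW)^4}{h^2}-3\Bigr),\qquad
\frac1h\Bigl(e_i^2-\int_{t_{i-1}}^{t_i}(\sigma_t-\sigma_{t_{i-1}})^2\dd t\Bigr),\qquad
\frac{e_i^6-E[e_i^6\mid\mathcal F_{t_{i-1}}]}{h^3}.
\]
We get $(3h)^{-1}\sum_i(\sigma_{t_{i-1}}\Delta_iW)^4\to\IQ$, $\sum_ie_i^2\to0$ and $\sum_ie_i^6=O(h^2)$, a.s. The last two facts give $\sum_ie_i^4=o(h)$, and Minkowski's inequality completes the proof.
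\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
We have $\sqrt{H_nh}\ll\sqrt h(\log n)^{1/4}\ll\rho_n$. So (a) follows from Lemmas \ref{lemC}(ii) and \ref{lemJ}(i). The same lemmas give $\hIV_n-\tIV_n=O_P(\sqrt{H_nh})$, which proves (b).
\end{proof}

For the lower bounds we work on Wiener space. A real symmetric kernel $A\in L^2([0,1]^2)$ is identified with its integral operator. We write $\|A\|$ and $\langle\cdot,\cdot\rangle$ for the Hilbert--Schmidt norm and inner product. If $A$ has eigenvalues $\lambda_j$, its double Wiener integral is $I_2(A)=\sum_j\lambda_j(\xi_j^2-1)$, with $\xi_j$ independent standard normal variables. For $\|A\|_\op\le1/2$, define
\begin{equation}\label{Lam}
Z(A)=e^{I_2(A)/2-\Lambda(A)},\qquad
\Lambda(A)=-\frac12\sum_j\bigl(\log(1-\lambda_j)+\lambda_j\bigr)=\frac{\|A\|^2}4+O\bigl(\|A\|_\op\|A\|^2\bigr).
\end{equation}
Under the probability $P_A=Z(A)\cdot P$, the noise $\mathrm dW$ is centred Gaussian with covariance operator $(\mathrm{Id}-A)^{-1}$.

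\begin{Lemma}\label{lemM}
Fix $t\in(0,1/2)$. Consider a sequence of arrays of kernels $B_k$ and $D_{kl}$, where $k$ takes $J$ values and $l$ takes $M_k$ values. Put $A_{kl}=B_k+D_{kl}$. Suppose that, along the sequence:
\begin{itemize}
\item[(i)] $(\max\|\cdot\|_\op)(1+\max\|\cdot\|^2)\to0$, the maxima being over all $B_k$ and $D_{kl}$;
\item[(ii)] the inner products of distinct members of the list $(B_k),(D_{kl})$ tend to zero uniformly;
\item[(iii)] $\min_kM_k\to\infty$ and $\|A_{kl}\|^2\le4(1-2t)\log M_k$;
\item[(iv)] $\|B_k\|^2\le4(1-2t)\log J$, and either $J=1$ or $J\to\infty$.
\end{itemize}
Then the total variation distance between $P$ and $J^{-1}\sum_kM_k^{-1}\sum_lP_{A_{kl}}$ tends to zero.
\end{Lemma}

\begin{proof}
By (i), $\Lambda=\|\cdot\|^2/4+o(1)$ uniformly on the linear combinations used below. Let
\[
Z'_{kl}=Z(A_{kl})\,\one_{\{Z(A_{kl})\le M_k^{1-t},\ Z(B_k)\le J^{1-t}\}},\qquad
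Z'=\frac1J\sum_k\frac1{M_k}\sum_lZ'_{kl}.
\]
By \eqref{Lam} and (ii),
\[
E\,Z(A_{kl})^{1+t}=e^{t(1+t)\|A_{kl}\|^2/4+o(1)},\qquad
E\,Z(A_{kl})Z(B_k)^t=e^{t(1+t)\|B_k\|^2/4+o(1)} .
\]
Markov's inequality under $P_{A_{kl}}$ shows that the two truncations remove mass $O(M_k^{-2t^3})$ and $O(J^{-2t^3})$. If $J=1$, then $B_k=0$ and the second removes nothing. Thus $EZ'\to1$.

We now bound $E(Z')^2$. Pairs with $k\ne k'$ have total weight $1-1/J$, and
\[
E\,Z'_{kl}Z'_{k'l'}\le e^{\langle A_{kl},A_{k'l'}\rangle/2+o(1)}=1+o(1).
\]
Pairs with $k=k'$ and $l\ne l'$ have total weight at most $1/J$, and
\begin{align*}
E\,Z'_{kl}Z'_{kl'}&\le J^{1-t}\,E\frac{Z(A_{kl})Z(A_{kl'})}{Z(B_k)}\\
&=J^{1-t}e^{\Lambda(B_k+D_{kl}+D_{kl'})-\Lambda(A_{kl})-\Lambda(A_{kl'})+\Lambda(B_k)}=J^{1-t}(1+o(1)).
\end{align*}
Finally, $E(Z'_{kl})^2\le M_k^{1-t}$. Altogether,
\[
E(Z')^2\le(1-J^{-1}+J^{-t})(1+o(1))+\max_kM_k^{-t}=1+o(1).
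\]
So $Z'\to1$ in $L^2$. The density of the mixture dominates $Z'$ and has mean one, so it tends to one in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
By Lemmas \ref{lemC} and \ref{lemJ}, it remains to show that every point of $[-\sqrt{4\IQ/3},\sqrt{4\IQ/3}]$ is a limit point of $\cI(G_n)/\sqrt{h\log n}$.

\emph{Step 1: $\sigma$ is a deterministic step function.} We may assume $\IQ>0$. Let $R_n^\sigma(s,t)=\sigma_s\sigma_tR_n(s,t)$. Then $\cI(R_n)=I_2(R^\sigma_n)$ and $\|R^\sigma_n\|^2\sim h\IQ/3$. Schur's test gives $\|R_n^\sigma\|_\op\le Ch$. For large $N$, put
\[
M=\lceil\log^4N\rceil,\qquad\mathcal N=\{N+lM:0\le l\le N/(2M^2)\}.
\]
Then $\log|\mathcal N|\sim\log N$. For distinct $m,n\in\mathcal N$, by \eqref{chi},
\[
\langle R^\sigma_m,R^\sigma_n\rangle=2\int_0^{1/N}\!\!\int_u^1\sigma_t^2\sigma_{t-u}^2\,\chi_{m,u}(t)\chi_{n,u}(t)\dd t\dd u .
\]
The Fourier series of $\chi_{n,u}$ has frequencies $jn$, $j\ne0$, with coefficients at most $1/|j|$ in modulus. Keeping only $|j|\le M$ in both series changes the inner integral by $O(M^{-1/2})$. The weight $\sigma_t^2\sigma_{t-u}^2\one_{[u,1]}(t)$ has bounded variation uniformly in $u$, so its Fourier coefficient at $q\neq0$ is $O(1/|q|)$.

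For $0<|j|,|j'|\le M$ we have $|jn-j'm|\ge M$. Indeed, this quantity is at least $|n-m|$ if $j=j'$, and at least $n-M|n-m|\ge N/2$ otherwise. Hence
\[
|\langle R^\sigma_m,R^\sigma_n\rangle|\le\frac CN\Bigl(\frac1{\sqrt M}+\frac{\log^2M}M\Bigr)\le\frac C{N\log^2N}.
\]
Fix $x$ with $0<|x|<1$, and put $D_n=2x\sqrt{\log N}\,R^\sigma_n/\|R^\sigma_n\|$ for $n\in\mathcal N$. These kernels satisfy the hypotheses of Lemma \ref{lemM} with $J=1$, $B_k=0$ and $t$ small.

Under $P_{D_n}$, the variable $I_2(D_n)$ has mean $(1+o(1))\|D_n\|^2$ and variance $(2+o(1))\|D_n\|^2$. Fix $\delta>0$. By Chebyshev's inequality, the event
\[
\Bigl\{\Bigl|\frac{\cI(R_m)}{\sqrt{m^{-1}\log m}}-x\sqrt{4\IQ/3}\Bigr|<\delta\ \text{ for some }m\ge N\Bigr\}
\]
has $P_{D_n}$-probability tending to one, uniformly in $n\in\mathcal N$. By Lemma \ref{lemM}, its $P$-probability tends to one. These events decrease with $N$, so each has probability one. Taking $x$ and $\delta$ rational and using Lemma \ref{lemC}(i) finishes this step.

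\emph{Step 2: general $\sigma$.} For $y\in\mathbb R^p$, let $\sigma^y$ equal $y_j$ on $[(j-1)/p,j/p)$, and put
\[
F_n(y)=\frac{\sum_i\bigl(\int_{t_{i-1}}^{t_i}\sigma^y\dd W\bigr)^2-\int_0^1(\sigma_t^y)^2\dd t}{\sqrt{h\log n}} .
\]
This is a random quadratic form in $y$. Almost surely, for all rational $y$, the sequence $F_n(y)$ is bounded and has the asserted set of limit points. By polarization, the coefficients of $F_n$ are bounded, so the $F_n$ are equicontinuous on compact sets. The assertion therefore holds a.s.\ for all $y\in\mathbb R^p$ at once.

In particular it holds for the adapted step process $\sigma'_t=\sigma_{\lfloor pt\rfloor/p}$. Now
\[
\cI(G_n;\sigma,\sigma)-\cI(G_n;\sigma',\sigma')=\cI(G_n;\sigma-\sigma',\sigma)+\cI(G_n;\sigma',\sigma-\sigma').
\]
By Lemma \ref{lemA}, the modulus of this difference, divided by $\sqrt{h\log n}$, has upper limit at most $4\bar\sigma\|\sigma-\sigma'\|_{L^2[0,1]}$. As $p\to\infty$, this bound tends to zero and $\int(\sigma')^4\to\IQ$.
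\end{proof}

The next lemma constructs the tilts needed for Theorem \ref{th3}. Let $\Pi_n$ be the orthogonal projection of $L^2[0,1]$ onto the functions that are constant on the cells of the $n$th grid.

\begin{Lemma}\label{lemT}
Fix $c>0$. There are real symmetric kernels $B_N$, and $D_{N,n}$ for odd $n\in[N,2N]$, with the following properties, uniformly in $n$ as $N\to\infty$:
\begin{itemize}
\item[(i)] $\Pi_n(B_N+D_{N,n})\Pi_n=c\rho_N\Pi_n$;
\item[(ii)] $\|B_N\|^2\sim4(c/c_*)^2\log\log N$ and $\|D_{N,n}\|^2\sim4(c/c_*)^2(n/N)^2\log N$, and both operator norms are $O(\sqrt{\log N/N})$;
\item[(iii)] $\langle B_{N'},D_{N,n}\rangle=0$, $\ 0\le\langle B_N,B_{N'}\rangle\le c^2N\rho_N\rho_{N'}$, and
\[
|\langle D_{N,n},D_{N',m}\rangle|\le3\pi^2\,\frac{\gcd(m,n)^2}{mn}\,\|D_{N,n}\|\,\|D_{N',m}\| .
\]
\end{itemize}
\end{Lemma}

\begin{proof}
We complexify, and put $e_q(t)=e^{2\pi\mathrm iqt}$. The functions
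\[
f_q(t)=\exp\bigl(2\pi\mathrm iq(\lfloor nt\rfloor+\tfrac12)/n\bigr),\qquad|q|<n/2,
\]
form an orthonormal basis of the range of $\Pi_n$. We have $f_0=e_0$. For $q\ne0$, direct integration gives
\[
f_q=\sum_{j\in\mathbb Z}\frac{\sin(\pi q/n)}{\pi(q/n+j)}\,e_{q+jn}=\cos\tau_q\,e_q+\sin\tau_q\,g_q .
\]
Here $\tau_q\in(0,\pi/2)$, $\cos\tau_q=\sin(\pi q/n)/(\pi q/n)>2/\pi$, and $g_q$ is a unit vector in the closed span of the $e_{q+jn}$, $j\ne0$. A Taylor expansion, and a comparison of the $j$th coefficient with the first, give
\begin{equation}\label{ang}
\frac1{\sin2\tau_q}=\frac{\sqrt3\,n}{2\pi|q|}+O(1),\qquad|\langle g_q,e_{q+jn}\rangle|\le\frac{|q/n+1|}{|q/n+j|}\le\frac3{|j|}.
\end{equation}
Put $\rho=c\rho_N$ and $F=N/(2\pi H_N)$, and define
\[
\lambda_q=\frac{\rho\,\one_{\{|q|<N/2\}}}{1+q^2/F^2},\qquad d_q=\frac{\rho-\lambda_q\cos^2\tau_q}{\sin2\tau_q},
\]
\[
B_N=\sum_q\lambda_q\,e_q\otimes e_q,\qquad D_{N,n}=\sum_{0<|q|<n/2}d_q\,(e_q\otimes g_q+g_q\otimes e_q),
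\]
where $u\otimes w$ is the operator $f\mapsto\langle f,w\rangle u$. Both operators are self-adjoint. They are real, by the symmetry $q\mapsto-q$.

(i) We have $B_Ng_q=0$, since $g_q$ contains only frequencies above $N/2$ in modulus. The vector $(B_N+D_{N,n})f_q$ contains only frequencies congruent to $q$ modulo $n$, so it is orthogonal to $f_{q'}$ for $q'\ne q$. Its inner product with $f_q$ is $\lambda_q\cos^2\tau_q+d_q\sin2\tau_q=\rho$ if $q\neq0$, and $\lambda_0=\rho$ if $q=0$.

(ii) By \eqref{ang}, for $0<|q|<n/2$,
\[
d_q=\frac{\rho-\lambda_q}{\sin2\tau_q}+\frac{\lambda_q\tan\tau_q}2=\frac{\sqrt3\,n\rho}{2\pi F}\cdot\frac{|q|/F}{1+q^2/F^2}+O(\rho).
\]
The operator norms are therefore $O(\rho H_N)=O(\sqrt{\log N/N})$. Next, $F\to\infty$ and $N/F\to\infty$, and both $(1+x^2)^{-2}$ and $x^2(1+x^2)^{-2}$ have integral $\pi/2$ over $\mathbb R$. The remainders $O(\rho)$ have squared sum $O(N\rho^2)=o(N\rho^2H_N)$. Thus
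\[
\|B_N\|^2\sim\frac{\pi F\rho^2}2=\frac{N\rho^2}{4H_N},\qquad
\|D_{N,n}\|^2=2\sum_qd_q^2\sim\frac{3n^2\rho^2}{4\pi F}=\frac{n^2}{N^2}\cdot\frac{3N\rho^2H_N}2 .
\]
Inserting $N\rho^2=c^2\sqrt{\log N\log\log N}$ and $c_*^2=16/\sqrt6$ gives (ii).

(iii) In the basis $(e_q)$, the matrix of $B_{N'}$ is diagonal and that of $D_{N,n}$ has zero diagonal. The matrix of $B_N$ has at most $N$ non-zero entries, all in $[0,c\rho_N]$. This proves the first two claims.

The entries of $D_{N,n}$ lie on the diagonals with offset $jn$, $j\ne0$. By \eqref{ang}, the part with offset $jn$ has norm at most $3\|D_{N,n}\|/|j|$. The offsets shared with $D_{N',m}$ are the non-zero multiples of $\operatorname{lcm}(m,n)$. By the Cauchy--Schwarz inequality on each of these diagonals,
\[
\frac{|\langle D_{N,n},D_{N',m}\rangle|}{\|D_{N,n}\|\,\|D_{N',m}\|}\le\sum_{l\ne0}\frac{9mn}{l^2\operatorname{lcm}(m,n)^2}=3\pi^2\frac{\gcd(m,n)^2}{mn}.\qedhere
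\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
\emph{Step 1: reduction.} The pair $(L,\xi)$ is independent of $W$. By Fubini's theorem, we may freeze its value. Write $s_j=e^{\theta_j}$, identify $\theta\in\mathbb R^p$ with a step function on $[0,1]$, and put $X^\theta=\int e^{\theta(t)/2}\dd W_t$. Then $T_n=T_n(X^\theta)$ is a function of the increments of $X^\theta$ on the $n$th grid. We have $\IV(\theta)=p^{-1}\sum_js_j$ and $\IQ(\theta)=|s|^2/p$.

Fix $0<c'<c<c_*$ and $n_0$. Let $\mathcal B_n(\theta)$ be the closed interval with centre $\IV(\theta)$ and radius $c'\sqrt{\IQ(\theta)}\rho_n$. It suffices to show that
\[
\mathcal G=\{(\theta,W):T_n(X^\theta)\in\mathcal B_n(\theta)\text{ for all }n\ge n_0\}
\]
is null for $\mathrm d\theta\otimes P$. For a unit vector $w\in(0,\infty)^p$, let
\[
\mathcal O_w=\Bigl\{\theta:c\sum_js_jw_j>c'|s|\Bigr\}.
\]
Countably many of these open sets cover $\mathbb R^p$. So we fix $w$ and work on $\mathcal O_w$.

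\emph{Step 2: the tilts.} For large $J$ and $J<k\le2J$, put $N_k=k^{5k}$. Let $\mathcal N_k$ be the set of odd integers in $[N_k,(1+k^{-2})N_k]$. All limits below are taken as $J\to\infty$, uniformly in $k$ and in $n\in\mathcal N_k$. We have
\[
\log|\mathcal N_k|\sim\log N_k=O(J\log J),\qquad\log\log N_k\sim\log J,\qquad N_{k+1}/N_k\ge J^5 .
\]
For distinct $m,n$ in one block, $\gcd(m,n)\le|m-n|\le k^{-2}N_k$. For $m<n$ in different blocks, $\gcd(m,n)^2/(mn)\le m/n\le2J^{-5}$. In both cases $\gcd(m,n)^2/(mn)\le J^{-4}$. For $k<k'$, we also have $N_k\rho_{N_k}\rho_{N_{k'}}=O(J^{-2}\log J)$. By Lemma \ref{lemT}, and because $c<c_*$, the kernels $B_{N_k}$ and $D_{N_k,n}$ satisfy the hypotheses of Lemma \ref{lemM} for $t$ small.

Identify $L^2[(j-1)/p,j/p]$ isometrically with $L^2[0,1]$ by rescaling, and set
\[
A_n=\bigoplus_{j=1}^pw_j\,(B_{N_k}+D_{N_k,n}),\qquad n\in\mathcal N_k .
\]
Since $|w|=1$, this operation preserves inner products and does not increase operator norms. The same is true of a change of sign. Hence, for both signs,
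\begin{equation}\label{mix}
\frac1J\sum_k\frac1{|\mathcal N_k|}\sum_{n\in\mathcal N_k}P_{\pm A_n}\longrightarrow P\qquad\text{in total variation.}
\end{equation}

Write $\rho=c\rho_{N_k}$. Under $P_{\pm A_n}$, the normalized increments of $W$ on the grid of size $pn$ have as covariance the compression of $(\mathrm{Id}\mp A_n)^{-1}$ to the range of $\Pi_{pn}$. By Lemma \ref{lemT}(i), this differs from the diagonal matrix equal to $e^{\pm\rho w_j}$ on the $j$th piece by
\[
O\bigl(\|A_n\|_\op\|A_n\|+\sqrt n\,\rho^2\bigr)=o(1)
\]
in Hilbert--Schmidt norm. The formula for Gaussian relative entropy and Pinsker's inequality now give:
\begin{equation}\label{marg}
\begin{gathered}
\text{on the grid of size $pn$, the laws of $W$ under $P_{\pm A_n}$ and of $X^{\pm\rho w}$ under $P$}\\
\text{are at total variation distance $o(1)$.}
\end{gathered}
\end{equation}

\emph{Step 3: two incompatible targets.} Let $\varphi(\theta,W)=\Phi(\theta,W_{u_1},\dots,W_{u_d})$. Here $\Phi$ is Lipschitz, takes values in $[0,1]$, and vanishes for $\theta$ outside a compact subset of $\mathcal O_w$. Let $\varphi_n$ be obtained by rounding the times $u_i$ down to the grid of size $pn$. Under $P$ and under $P_{\pm A_n}$, the mean of $|\varphi-\varphi_n|$ is $O(n^{-1/2})$, because the covariance operators are bounded by $2$.

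Keep only the condition of index $pn$ in the definition of $\mathcal G$, and apply \eqref{marg}. This gives
\begin{align*}
\int E_{\pm A_n}[\varphi\one_{\mathcal G}]\dd\theta
&\le\int E\bigl[\varphi_n(\theta,X^{\pm\rho w})\,\one_{\{T_{pn}(X^{\theta\pm\rho w})\in\mathcal B_{pn}(\theta)\}}\bigr]\dd\theta+o(1)\\
&=\int E\bigl[\varphi(\theta,W)\,\one_{\{T_{pn}(X^{\theta})\in\mathcal B_{pn}(\theta\mp\rho w)\}}\bigr]\dd\theta+o(1).
\end{align*}
In the second line we translated $\theta$ and used the Lipschitz property of $\Phi$.

The centres of $\mathcal B_{pn}(\theta+\rho w)$ and $\mathcal B_{pn}(\theta-\rho w)$ differ by
\[
\frac2p\sum_js_j\sinh(\rho w_j)\ge\frac{2c\rho_{N_k}}p\sum_js_jw_j ,
\]
while each radius is $(1+o(1))c'|s|\rho_{N_k}/p$. For large $J$, the two intervals are therefore disjoint for all $\theta$ in the support of $\varphi$. Add the inequalities for the two signs, average over $n$ and $k$, and use \eqref{mix}. We obtain
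\[
2\int E[\varphi\one_{\mathcal G}]\dd\theta\le\int E[\varphi]\dd\theta .
\]
For compact $\mathcal K\subset\mathcal O_w$, such functions $\varphi$ approximate the indicator of $\mathcal G\cap\{\theta\in\mathcal K\}$ in $L^1(\mathrm d\theta\otimes P)$. The finite measure $m$ of this set thus satisfies $2m\le m$, so $m=0$.
\end{proof}

\end{document}
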